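# Near-Optimal Equilibrium Tracking for Dynamic Distribution System Management With Random Local Updates

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zhang, Shi, Zhu, Dall'Anese, and Başar modeled distribution system management (DSM) without inter-area communication as a time-varying strongly monotone game with a fixed linear coupling. They tracked its Nash equilibrium (NE) by a randomly activated projected-gradient update. Let $Q$ be the condition number, $b$ the smallest activation probability, and $B_1$ a bound on the mean-square drift of the NE. For $Q\ge2$, we show that their update has worst-case mean-square error of order at least $Q^4B_1/b^2$ for every constant step-size. We propose an algorithm that lowers this term to $O(Q^2B_1/b^2)$ for box limits, and to $O(Q^2\log^2(2Q)B_1/b^2)$ for general convex limits. Loads, costs, and limits may change abruptly, provided that the NE drift is bounded. The algorithm uses the same local measurements, but each area must know $b$ and, within a factor of two, its own activation probability. A lower bound for all schemes without inter-area communication shows that the steady-state error, including the effect of measurement mismatches, is worst-case optimal up to an absolute constant for boxes, and up to the logarithmic factor in general.

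## I. Introduction

Distributed energy resources (DERs) are often managed by area controllers that share a feeder but cannot exchange messages. Each controller sees the others only through its own measurements, which arrive at irregular times. Meanwhile, loads and DER limits keep changing. We ask how accurately such controllers can follow their moving equilibrium.

Zhang *et al.* [1] formulated this problem as a strongly monotone game. Their main result [1, Theorem 4] bounds the tracking error of a projected-gradient update under Bernoulli activation, NE drift, and measurement mismatches. That update needs on the order of $Q^2/b$ slots to halve an error. Its drift term is therefore of order $Q^4B_1/b^2$, once a factor missing from the printed bound is restored (see Remark 3).

Related feedback schemes are studied in [2], [3]. Tracking bounds for contractive iterations appear in [4] for asynchronous updates, in [5] for Bernoulli updates with errors, and in [6] for time-varying variational inequalities. For the projected-gradient step, [6, Theorem 2.1 and Example 2.1] again give a factor of order $Q^4$. The resolvent iteration considered there requires solving a network-wide problem in each slot.

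For a *fixed* problem, operator extrapolation attains linear dependence on $Q$ [7], and randomized block variants are available [7]–[9]. These results do not transfer to the model of [1], where consecutive games can be very different even when their equilibria coincide. Remark 1 gives an example in which extrapolation fails with no drift at all. For time-varying minimization, Madden *et al.* [10] observed a similar failure of momentum and proved a tracking lower bound.

Our algorithm takes each gradient step from an average of past set-points. This idea comes from Malitsky's golden ratio algorithm [11], which was applied to games in [12]. Our analysis uses passivity, truncation, and exponential weighting, which are classical tools of feedback theory [13]; see [14] for related methods in optimization. Our lower bound uses the finite speed of information along a path, as in [15].

We add three results to this literature.

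- We prove a tracking bound with drift term $O(Q^2B_1/b^2)$ for time-varying boxes, assuming that activation probabilities are known approximately. General convex limits cost an additional factor $\log^2(2Q)$. The proof uses the fact that the skew-symmetric part of the game comes from the network and does not vary in time.
- We prove a lower bound for all schemes without inter-area communication, including randomized schemes that know the network. It matches the steady-state bound for boxes up to an absolute constant.
- We show that no constant step-size removes the factor $Q^4$ from the update of [1].

To our knowledge, no earlier bound under NE drift alone improves on $Q^4$ in this model.

Section II states the model, and Section III presents the algorithm. Section IV proves the tracking bound, and Section V proves the lower bounds. Section VI concludes.

## II. Modeling and Problem Formulation

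### A. The time-varying game

We use the model of [1], with time as a subscript. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm.

The vector $x\in\mathbb R^{2N}$ collects the real and reactive powers at $N$ buses, which are partitioned into areas indexed by $\kappa$. At slot $t$, the controlled quantity is $z=Hx+\bar z_t$. The feasible set $\mathcal X_t$ is a product of nonempty compact convex sets, one per bus. Area $\kappa$ minimizes
$$\tfrac\eta2|z_\kappa-\mu_\kappa|^2+\gamma C_{t,\kappa}(x_\kappa)$$
over $\mathcal X_{t,\kappa}$, where $\eta>0$, $\gamma\ge0$, and $C_{t,\kappa}$ is convex and differentiable. With $\tilde H=\mathrm{diag}\{H_{\kappa,\kappa}\}$ and $C_t=\sum_\kappa C_{t,\kappa}$, the pseudo-gradient is
$$\Phi_t(x)=\eta\tilde H^T(Hx+\bar z_t-\mu)+\gamma\nabla C_t(x).$$

**Assumption 1.** *[Regularity] Every $\Phi_t$ is $m$-strongly monotone and $L$-Lipschitz on an open convex set containing $x_0$ and all the feasible sets.*

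We put $Q=L/m$. The NE $x_t^*$ is the unique point of $\mathcal X_t$ such that
$$\Phi_t(x_t^*)^T(x-x_t^*)\ge0\qquad\forall x\in\mathcal X_t.\tag{1}$$

### B. Measurements and availability

At slot $t$ the set-point $x_t$ is applied. An *available* area reads its block of a measurement $\check z_t$ of $z_t=Hx_t+\bar z_t$. It can then form its block of
$$g_t=\eta\tilde H^T(\check z_t-\mu)+\gamma\nabla C_t(x_t)=\Phi_t(x_t)+n_t.$$
As in [1], every area, available or not, must choose $x_{t+1,\kappa}\in\mathcal X_{t,\kappa}$.

Let $\mathcal F_t$ contain $x_0$, the games and mismatches up to slot $t$, and all availability draws and algorithmic coins before slot $t$.

**Assumption 2.** *[Random Availability] Conditionally on $\mathcal F_t$, area $\kappa$ is available at slot $t$ with a fixed probability $\bar b_\kappa\ge b>0$.*

Availability may be correlated across areas, and the games may react to the past.

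**Assumption 3.** *[Drift and Mismatch] For all $t$, $\mathbb E|x_{t+1}^*-x_t^*|^2\le B_1$ and $\mathbb E|\check z_t-z_t|^2\le B_2$.*

We write
$$r_t=x_t-x_t^*,\qquad \delta_t=x_{t+1}^*-x_t^*,\qquad \sigma^2=\eta^2|\tilde H|^2B_2,$$
so that $\mathbb E|n_t|^2\le\sigma^2$. The initial error $D_0=\mathbb E|r_0|^2$ is taken to be finite.

**Remark 1.** Assumption 3 does not bound $\Phi_{t+1}-\Phi_t$. Consider one coordinate with feasible set $[0,1]$ and $\Phi_t(x)=mx+\beta_t$, where $\beta_t$ alternates between $0$ and a large positive number. The NE is always $0$. Yet the projection of the extrapolated step $x_t-\epsilon(2g_t-g_{t-1})$ equals $1$ in every other slot.

Let $M$ be the skew-symmetric part of $\eta\tilde H^TH$. The first lemma separates this fixed matrix from the rest of the game.

**Lemma 1.** *We have $|M|\le L$, and $G_t:=\Phi_t(x_t)-\Phi_t(x_t^*)-Mr_t$ satisfies*
$$G_t^Tr_t\ge m|r_t|^2,\qquad |G_t|^2\le L\,G_t^Tr_t.\tag{2}$$

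**Proof.** If $C_t$ is smooth, each Jacobian of $\Phi_t$ is $M+S$ with $S$ symmetric, $S\succeq mI$, and $|M+S|\le L$. Hence $|M|,|S|\le L$. Averaging along the segment from $x_t^*$ to $x_t$ gives $G_t=\bar Sr_t$ with $mI\preceq\bar S\preceq LI$, which implies (2). In general, mollify $\Phi_t$. This preserves $m$, $L$, and $M$ near the segment, and (2) passes to the limit. ∎

## III. Asynchronous DSM Algorithm

### A. Algorithm design

Each area knows $L$, $b$, and a number $b'_\kappa\ge b$ with $b'_\kappa\le\bar b_\kappa\le2b'_\kappa$. When available, it *updates* with probability $b/b'_\kappa$, using a fresh coin. Its conditional update probability is thus a constant $b_\kappa\in[b,2b]$. Let $A_t$ be the diagonal $0$–$1$ matrix that marks the areas updating at slot $t$.

There are two versions. The *box version* applies when every $\mathcal X_t$ is a box, and uses $J=0$. The *convex version* applies to all feasible sets, also requires $m$, and uses $J=\lceil\log_2Q\rceil$. For a small absolute constant $c\in(0,1/4]$, set
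$$\theta=cb,\qquad\theta_k=2^{-k}\theta,\qquad\epsilon=\frac{c^2}{(J+1)L},\qquad\alpha=\frac{cm}{L^2}.$$
Define weights $w_k=2^{-k}/(J+1)$ for $1\le k\le J$, and $w_0=1-\sum_{k\ge1}w_k\ge1/2$.

In every slot, each DER updates running averages of its own set-point:
$$y_0^k=x_0,\qquad y_{t+1}^k=(1-\theta_k)y_t^k+\theta_kx_t,\qquad a_t=\sum_{k=0}^Jw_ky_t^k.\tag{3}$$
This needs no measurement of the network.

Fix an area and omit its index. Let $\tau\le t$ be its latest update slot, and let $\mathbb P_t$ denote projection onto its feasible set at slot $t$. The box version sets
$$x_{t+1}=\mathbb P_t\big[\,\mathbb P_\tau[a_\tau-\epsilon g_\tau]\,\big].\tag{4}$$
Thus the last command is clipped to the present limits. The convex version takes $x_{t+1}$ to be the $x$-component of the unique solution of
$$\min_{x\in\mathcal X_t,\ u\in\mathcal X_\tau}\ \frac{|x-a_\tau|^2}{2\epsilon}+\frac{|x-u|^2}{2\alpha}+g_\tau^Tu.\tag{5}$$
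This is a proximal step on the Moreau envelope of the last observed linearized problem. It splits into one four-variable problem per bus.

Before its first update, an area uses $x_{t+1}=\mathbb P_t[x_0]$. In both versions, a set-point stays constant between updates unless the limits change.

### B. One-step properties

From now on, $O(\cdot)$ hides only absolute constants that do not depend on $c$. We take $c$ small enough for the finitely many absorptions made below. Define
$$\chi=(J+1)Q,\qquad\lambda=\epsilon m=c^2/\chi,\qquad\varrho=c\theta\lambda=c^4b/\chi,\qquad\omega=1+\varrho.$$
The definitions, together with $2^J\le2Q$, give
$$\begin{gathered}\epsilon L\le c^2,\qquad \epsilon\alpha L^2=c\lambda,\qquad \max\{\epsilon/\alpha,\alpha/\epsilon\}\le1/\lambda,\\ \sum_kw_k/\theta_k\le2/\theta,\qquad\varrho\le\theta_J/2,\qquad\omega^2(1-b)\le1-b/2.\end{gathered}\tag{6}$$

The *hold operator* $\mathsf Z$ acts on sequences by
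$$(\mathsf Zu)_0=0,\qquad(\mathsf Zu)_{t+1}=A_tu_t+(I-A_t)(\mathsf Zu)_t.$$
We also define
$$f_t=g_t-\Phi_t(x_t^*)=Mr_t+G_t+n_t,\qquad s_t=a_t-x_t^*-\epsilon f_t.$$
Finally, let $\zeta_t$ have blocks $x^*_{t,\kappa}-x^*_{\tau,\kappa}$, where $\tau\le t$ is the latest update slot of area $\kappa$. Before the first update, the block is $x^*_{t,\kappa}-x_{0,\kappa}$.

**Lemma 2.** *Let $\bar r_t=x_{t+1}-x_t^*=r_{t+1}+\delta_t$. In the box version, there are diagonal matrices $\Lambda_{t+1},\Lambda'_{t+1}$ with entries in $[0,1]$ such that*
$$\bar r_t=\Lambda_{t+1}(\mathsf Zs)_{t+1}-\Lambda'_{t+1}\zeta_t.\tag{7}$$
*In the convex version,*
$$\bar r_t^T\big(\bar r_t+\zeta_t-(\mathsf Zs)_{t+1}\big)\le\frac{|\zeta_t|^2}{2\lambda}+\frac{\epsilon\alpha}2|(\mathsf Zf)_{t+1}|^2.\tag{8}$$
*In both versions,*
$$(\mathbb E|\zeta_t|^2)^{1/2}\le(1-b/2)^t\sqrt{D_0}+2\sqrt{B_1}/b.\tag{9}$$

**Proof.** Fix an area. Before its first update, its blocks of $\mathsf Zs$ and $\mathsf Zf$ vanish, and (7) and (8) follow from $x_{t+1}=\mathbb P_t[x_0]$. Suppose now that $\tau$ exists.

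By (1), $x_\tau^*=\mathbb P_\tau[x_\tau^*-\epsilon\Phi_\tau(x_\tau^*)]$. The argument of $\mathbb P_\tau$ in (4) exceeds this argument by $s_\tau$. Scalar clipping is nondecreasing and $1$-Lipschitz. Hence the command in (4) equals $x_\tau^*+\Lambda''s_\tau$, with $\Lambda''$ diagonal and entries in $[0,1]$. Since $\mathbb P_t[x_t^*]=x_t^*$, the same reasoning gives $\bar r_t=\Lambda'(\Lambda''s_\tau-\zeta_t)$. This is (7).

For (8), let $(x,u)$ solve (5), and put $\nu=(x-u)/\alpha$. Testing optimality at $(x_t^*,x_\tau^*)$ and using (1) gives
$$\big((x-a_\tau)/\epsilon+\nu\big)^T\bar r_t+(f_\tau-\nu)^T(u-x_\tau^*)\le0.$$
Since $u-x_\tau^*=\bar r_t+\zeta_t-\alpha\nu$, we obtain
$$\big((x-a_\tau)/\epsilon+f_\tau\big)^T\bar r_t\le(\nu-f_\tau)^T(\zeta_t-\alpha f_\tau)-\alpha|\nu-f_\tau|^2\le\frac{|\zeta_t-\alpha f_\tau|^2}{4\alpha}.$$
Now $x-a_\tau+\epsilon f_\tau=\bar r_t+\zeta_t-s_\tau$. Multiplying by $\epsilon$, summing over areas, and using (6) proves (8).

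Finally, $\zeta_0=-(I-A_0)r_0$ and $\zeta_t=(I-A_t)(\zeta_{t-1}+\delta_{t-1})$. Multiplication by $I-A_t$ shrinks the root-mean-square norm of an $\mathcal F_t$-measurable vector by a factor of at most $\sqrt{1-b}\le1-b/2$. This gives (9). ∎

In both versions, Lemma 2 implies
$$|r_{t+1}|^2=O\Big(|(\mathsf Zs)_{t+1}|^2+\epsilon\alpha|(\mathsf Zf)_{t+1}|^2+|\zeta_t|^2/\lambda+|\delta_t|^2\Big).\tag{10}$$
In particular, every $r_t$ has a finite second moment, by induction.

### C. The effect of random holding

For random sequences indexed by $t\ge0$, let $\langle u,u'\rangle=\sum_t\mathbb E[u_t^Tu'_t]$, with norm $\|u\|$. A *signal* is a sequence of finite norm whose $t$-th term is $\mathcal F_t$-measurable. Sequences are extended by zero to negative times.

Define the filters
$$(\mathsf W_ku)_t=\sum_{l\ge1}\theta_k(1-\theta_k)^{l-1}u_{t-l},\qquad\mathsf Y=\sum_kw_k\mathsf W_k.$$
They have norm at most one. Write $(\mathsf Yu)_t=\sum_{l\ge1}\pi_lu_{t-l}$.

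If $y=\mathsf W_ku$, then $y_0=0$ and $y_{t+1}=y_t+\theta_k(u_t-y_t)$. Squaring and summing gives
$$\langle u-y,y\rangle=-\tfrac{\theta_k}2\|u-y\|^2,\qquad\langle u-y,u\rangle=\big(1-\tfrac{\theta_k}2\big)\|u-y\|^2.\tag{11}$$
These identities also hold area by area.

Let $\mathsf Y_\omega$ and $\mathsf Z_\omega$ be obtained from $\mathsf Y$ and $\mathsf Z$ by multiplying a term that is $l$ slots old by $\omega^l$. Let $\Theta$ be the diagonal matrix equal to $\theta/b_\kappa$ on area $\kappa$, so that $0\preceq\Theta\preceq cI$.

**Lemma 3.** *Let $u,e$ be signals, and put $h=\mathsf Zu$, $y=\mathsf W_0e$, and $d=e-y$. Then:*

*i) $\|h\|=\|u\|$, and $\mathbb E|h_{t+1}|^2\le2b\sum_{i\le t}(1-b)^{t-i}\mathbb E|u_i|^2$;*

*ii) $\|\mathsf Z_\omega u-h\|=O(\varrho/b)\|u\|$;*

*iii) if $u_0=0$, then $\|h-u\|\le(2/b)\|\Delta u\|$, where $(\Delta u)_t=u_{t+1}-u_t$;*

*iv) $\langle h-u,e\rangle=\langle\Theta h,d\rangle+(1-\theta)\langle h-u,d\rangle$.*

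**Proof.** Given $\mathcal F_i$, slot $i$ is the last update of area $\kappa$ before slot $i+l$ with probability $b_\kappa(1-b_\kappa)^{l-1}$. This proves i). It also proves ii), since $\omega^l-1\le l\varrho\omega^l$ and (6) give
$$\sum_{l\ge1}b_\kappa(1-b_\kappa)^{l-1}(\omega^l-1)^2=O(\varrho^2/b^2).$$

For iii), note that $u_{t+1}-h_{t+1}=(\Delta u)_t+(I-A_t)(u_t-h_t)$. Hence $\|u-h\|\le\|\Delta u\|+\sqrt{1-b}\,\|u-h\|$.

For iv), the vector $y_{t+1}=y_t+\theta d_t$ is $\mathcal F_t$-measurable. Conditioning $h_{t+1}$ on $\mathcal F_t$ gives, on area $\kappa$,
$$\langle h,y\rangle_\kappa=\langle h-b_\kappa(h-u),\,y+\theta d\rangle_\kappa.$$
Rearrange, divide by $b_\kappa$, and sum over areas to get $\langle h-u,y\rangle=\langle\Theta h,d\rangle-\theta\langle h-u,d\rangle$. Adding $\langle h-u,d\rangle$ proves iv). ∎

## IV. Dynamic Tracking Performance

We first prove a dissipation inequality for the loop without drift or mismatches. The matrix $M$ contributes nothing to $\langle Me,e\rangle$, but it acts through a random delay and can therefore inject energy. For boxes, a sign property of scalar clipping controls this energy. For general sets, the $J$ additional averages absorb it, with one average for each dyadic frequency band.

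**Lemma 4.** *Let $e,\hat G$ be signals that satisfy (2) in place of $r,G$. Define*
$$v=\mathsf Ye-\epsilon(Me+\hat G),\qquad h=\mathsf Zv,\qquad d^k=e-\mathsf W_ke,$$
$$V=\sum_kw_k\|d^k\|^2+\epsilon\langle\hat G,e\rangle.$$
*Then $\lambda\|e\|^2\le V$ and $\|h\|\le2\|e\|$. Moreover:*

*i) if $J=0$ and $e_t=\Lambda_th_t+q_t$, with each $\Lambda_t$ diagonal and entries in $[0,1]$, then $V=O(\|q\|\|e\|)$;*

*ii) if $J=\lceil\log_2Q\rceil$, then $V\le2\langle e-h,e\rangle$.*

**Proof.** The first two claims follow from (2), (6), and Lemma 3 i).

Put $y=\mathsf W_0e$ and $d=d^0$, so that $\|d\|^2\le2V$. Split $v=v'+v''$, where
$$v'=\mathsf Ye-\epsilon My,\qquad v''=-\epsilon(Md+\hat G).$$
Then $v'_0=0$, and $\Delta v'=\sum_kw_k\theta_kd^k-\epsilon\theta Md$ has norm $O(\theta\sqrt V)$. By (2), $\|\epsilon\hat G\|^2\le\epsilon LV\le c^2V$, so $\|v''\|=O(c\sqrt V)$. Lemma 3 i) and iii) therefore give
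$$\|h-v\|=O(c\sqrt V).\tag{12}$$
Since $\mathsf Ye-y=d-\sum_kw_kd^k$, it follows that
$$h=(I-\epsilon M)y+\phi,\qquad\|\phi\|=O(\sqrt V).\tag{13}$$

Skew-symmetry and (11) give $\langle e-v,e\rangle\ge(1-\theta/2)V$. Combining this with Lemma 3 iv) and (12) yields
$$(1-O(c))V\le\langle e-h,e\rangle+\langle\Theta h,d\rangle.\tag{14}$$
Note also that $\langle\Theta y,d\rangle\le0$, by (11) on each area.

*Case i).* Put $\bar e_t=\Lambda_th_t$ and $\xi=h-\bar e$. Then $h=e+\xi-q$ and $\|\xi\|\le2\|e\|$. The right side of (14) equals
$$\langle\Theta e,d\rangle-\langle\xi,(I-\Theta)\bar e\rangle-\langle\xi,\Theta\mathsf W_0\bar e\rangle+O(\|q\|\|e\|).$$
The first term is at most $c\|d\|^2$. The second is nonpositive, because corresponding coordinates of $\xi_t$ and $\bar e_t$ have the same sign.

For the third term, each coordinate of $\xi_t$ or $\bar e_t$ lies between zero and that coordinate of $h_t$. The scalar inequality $-\beta\beta'\le(\beta-\beta')^2/4$ thus gives
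$$-\xi_t^T\Theta\bar e_{t-l}\le\tfrac c4|h_t-h_{t-l}|^2.$$
Sum over $t$ and $l$ with weights $\pi_l$, and use (11):
$$-\langle\xi,\Theta\mathsf W_0\bar e\rangle\le\tfrac c2\langle h-\mathsf W_0h,h\rangle\le\tfrac c2\|h-\mathsf W_0h\|^2.$$
By (13), $h-\mathsf W_0h=(I-\epsilon M)\mathsf W_0d+\phi-\mathsf W_0\phi$, which has norm $O(\sqrt V)$. Hence (14) reads $(1-O(c))V\le O(\|q\|\|e\|)$, which proves i).

*Case ii).* By (13),
$$\langle\Theta h,d\rangle\le O(c)V+\epsilon|\langle\Theta My,d\rangle|.$$
We bound the last term by Parseval's identity on each sample path. Tildes denote Fourier transforms. At a point $\mathrm z$ of the unit circle, $\mathsf W_k$ has transfer function $\theta_k/(\mathrm z-1+\theta_k)$. With $\varpi=|\mathrm z-1|$, we have
$$\theta_k\le|\mathrm z-1+\theta_k|\le\varpi+\theta_k.$$
In particular, $|\tilde y||\tilde d|\le(\varpi/\theta)|\tilde e|^2$. There are three ranges.

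- If $\varpi\ge\theta$, then $|\tilde y|\le|\tilde d|$, so $|\tilde y||\tilde d|\le|\tilde d|^2$.
- If $\theta_k\le\varpi<2\theta_k$ with $1\le k\le J$, then $|\tilde e|\le2|\tilde d^k|$, so $|\tilde y||\tilde d|\le8\cdot2^{-k}|\tilde d^k|^2$.
- If $\varpi<\theta_J$, then $|\tilde y||\tilde d|\le2^{-J}|\tilde e|^2\le|\tilde e|^2/Q$.

Integrating and taking expectations gives
$$\epsilon|\langle\Theta My,d\rangle|\le c\epsilon L\big(8(J+1)V+\|e\|^2/Q\big)=8c^3V+c\lambda\|e\|^2=O(c)V.$$
Substitution in (14) proves ii). ∎

We can now state the main result.

**Theorem 1.** *There are absolute constants $c>0$ and $\Gamma$ such that, under Assumptions 1–3, the algorithm of Section III-A satisfies, for every $t\ge0$,*
$$\mathbb E|x_t-x_t^*|^2\le\Gamma\left[\chi\Big(1+\frac{c^4b}{\chi}\Big)^{-2t}D_0+\frac{\chi^2B_1}{b^2}+\frac{\sigma^2}{m^2}\right].$$
*Here $\chi=Q$ for the box version, and $\chi=Q(1+\lceil\log_2Q\rceil)$ for the convex version.*

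**Proof.** Define
$$U_t=\frac{\omega^{-2t}D_0}{c\lambda}+\frac1{c^2\lambda^2}\Big(\frac{B_1}{\theta^2}+\epsilon^2\sigma^2\Big).$$
Since $\lambda=\epsilon m=c^2/\chi$ and $\theta=cb$, it suffices to show that $\mathbb E|r_t|^2=O(U_t)$.

*Step 1: Weighting and truncation.* Put $\bar\pi_l=\sum_kw_k(1-\theta_k)^l$. Unrolling (3) gives
$$a_t-x_t^*=(\mathsf Yr)_t+o_t,\qquad o_t=\bar\pi_tr_0-\sum_{l=1}^t\bar\pi_{l-1}\delta_{t-l}.$$
By (6), $\sum_{l\ge0}\bar\pi_l\le2/\theta$, and so
$$(\mathbb E|o_t|^2)^{1/2}\le\bar\pi_t\sqrt{D_0}+2\sqrt{B_1}/\theta.\tag{15}$$
Also $\omega(1-\theta_k)\le1-\theta_k/2$. Consequently,
$$\begin{gathered}\bar\pi_t\le\omega^{-t},\qquad\sum_t\omega^{2t}\bar\pi_t^2\le4/\theta,\qquad\pi_l\omega^l\le2\theta,\\ \sum_l\pi_l(\omega^l-1)=\sum_k\frac{w_k\varrho}{1-\omega(1-\theta_k)}\le\frac{4\varrho}\theta=4c\lambda.\end{gathered}\tag{16}$$

Fix $T\ge0$. For any sequence $u$, let $\hat u_t=\omega^tu_t$ for $t\le T$, and $\hat u_t=0$ afterwards. Put
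$$R^2=\frac{D_0}\theta+\frac{\omega^{2T}}\varrho\Big(\frac{B_1}{\theta^2}+\epsilon^2\sigma^2\Big).$$
By Assumption 3, (9), (15), and (16), the norms of $\hat o$, $\hat\zeta$, $\hat\delta$, and $\epsilon\hat n$ are all $O(R)$.

The signals $e=\hat r$ and $\hat G$ satisfy (2). Let $v,h,d^k,V$ be as in Lemma 4. For $t\le T$,
$$\omega^ts_t=v_t+p'_t,\qquad\omega^t(\mathsf Zs)_t=h_t+p_t,$$
where
$$p'=(\mathsf Y_\omega-\mathsf Y)e+\hat o-\epsilon\hat n,\qquad p=(\mathsf Z_\omega-\mathsf Z)v+\mathsf Z_\omega p'.$$
By (16) and Lemma 3 i)–ii), $\|p\|=O(c\lambda\|e\|+R)$.

*Step 2: Bounding $V$.* In the box version, (7) gives, for $1\le t\le T$,
$$e_t=\Lambda_th_t+\big(\Lambda_tp_t-\omega\Lambda'_t\hat\zeta_{t-1}-\omega\hat\delta_{t-1}\big).$$
Set $\Lambda_t=0$ for $t=0$ and for $t>T$. Then Lemma 4 i) applies with $\|q\|=O(c\lambda\|e\|+R)$.

In the convex version, (8) gives, for $1\le t\le T$,
$$(e_t+\omega\hat\delta_{t-1})^T\big(e_t-h_t-p_t+\omega\hat\delta_{t-1}+\omega\hat\zeta_{t-1}\big)\le\frac{\omega^2|\hat\zeta_{t-1}|^2}{2\lambda}+\frac{\epsilon\alpha}2|(\mathsf Z_\omega\hat f)_t|^2.$$
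We sum these inequalities in expectation. Since $|f_t|\le L|r_t|+|n_t|$, Lemma 3 and (6) give
$$\epsilon\alpha\|\mathsf Z_\omega\hat f\|^2=O(c\lambda\|e\|^2+R^2/\lambda).$$
The term $t=0$ of $\langle e-h,e\rangle$ equals $D_0\le R^2$, and the terms with $t>T$ vanish. Using $\|h\|\le2\|e\|$, we find
$$\langle e-h,e\rangle\le O(c\lambda\|e\|^2+R\|e\|+R^2/\lambda).$$

In either version, Lemma 4 now bounds $V$ by this last expression. We have $R\|e\|\le c\lambda\|e\|^2+R^2/(c\lambda)$ and $\lambda\|e\|^2\le V$. Absorbing the term $O(c)V$ gives
$$V=O\big(R^2/(c\lambda)\big).\tag{17}$$

*Step 3: The averages at a single slot.* Since $e$ vanishes after slot $T$,
$$d^k_{T+1+l}=-(1-\theta_k)^l(\mathsf W_ke)_{T+1}\qquad(l\ge0).$$
Hence $\mathbb E|(\mathsf W_ke)_{T+1}|^2\le2\theta\|d^k\|^2$. Convexity gives $\mathbb E|(\mathsf Ye)_{T+1}|^2\le2\theta V$. By the Cauchy–Schwarz inequality and (16),
$$\mathbb E\big|((\mathsf Y_\omega-\mathsf Y)e)_{T+1}\big|^2\le\|e\|^2\sum_l\pi_l^2(\omega^l-1)^2\le8c\theta V.$$
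Now $(\mathsf Y_\omega e)_{T+1}=\omega^{T+1}(\mathsf Yr)_{T+1}$. Thus (17) and $\varrho=c\theta\lambda$ give $\mathbb E|(\mathsf Yr)_{T+1}|^2=O(U_{T+1})$. Since $T$ was arbitrary, (15) yields
$$\mathbb E|a_t-x_t^*|^2=O(U_t)\qquad\forall t\ge0.$$

*Step 4: The set-points.* By (6), $(\epsilon^2+\epsilon\alpha)L^2=O(c)$. Step 3 therefore gives
$$\mathbb E|s_t|^2+\epsilon\alpha\,\mathbb E|f_t|^2\le O(U_t)+O(c)\,\mathbb E|r_t|^2.$$
Moreover, (9) gives $\mathbb E|\zeta_t|^2/\lambda+B_1=O(U_{t+1})$, and (6) gives
$$\sum_{i\le t}b(1-b)^{t-i}U_i\le4U_{t+1}.$$
Insert these estimates in (10), using Lemma 3 i). For an absolute constant $\Gamma_0\ge1$ that does not depend on $c$,
$$\mathbb E|r_{t+1}|^2\le\Gamma_0U_{t+1}+\Gamma_0c\sum_{i\le t}b(1-b)^{t-i}\mathbb E|r_i|^2.$$
We have $D_0\le U_0$. If $8\Gamma_0c\le1$, induction gives $\mathbb E|r_t|^2\le2\Gamma_0U_t$ for all $t$. ∎

**Corollary 1.** *[Steady-State Error] In the setting of Theorem 1,*
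$$\limsup_{t\to\infty}\mathbb E|x_t-x_t^*|^2\le\Gamma\Big(\frac{\chi^2B_1}{b^2}+\frac{\eta^2|\tilde H|^2B_2}{m^2}\Big).$$

**Remark 2.** Theorem 1 shortens the time constant of [1] from $Q^2/b$ to $O(\chi/b)$, and its mismatch term does not depend on the availability probabilities. The constants do not depend on the number of buses or areas. In exchange, i) the areas need approximate availability probabilities; ii) each DER stores $J+1$ averages; and iii) the transient term carries the prefactor $\chi$. We have not optimized $c$ or $\Gamma$.

## V. Performance Limits Under Local Communications

Our examples have one bus per area, and the areas are available independently with probability $b$. Given a skew-symmetric matrix $M_0$, take
$$\eta=\gamma=1,\qquad C_t(x)=\tfrac m4|x|^2,\qquad H=\big(\sqrt{m/2}\,I+\sqrt{2/m}\,M_0\big)\otimes I_2.$$
Then $\tilde H=\sqrt{m/2}\,I$. Any path $x_t^*$ inside a fixed box is realized by choosing $\bar z_t$ so that
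$$\Phi_t(x)=\big((mI+M_0)\otimes I_2\big)(x-x_t^*).$$
Observing $\check z_{t,\kappa}$ is equivalent to observing $g_{t,\kappa}$, and every $n_t$ with $|n_t|\le\sigma$ is admissible. We set the reactive components of $x_t^*$ and $n_t$ to zero and describe only the real ones.

### A. Arbitrary local schemes

Call a scheme *local* if $x_0=0$ and $x_{t+1,\kappa}$ is a function of the following data: the area's availability, costs, and limits up to slot $t$; its measurements at the available slots; and a random seed. The seed may be shared by all areas. The scheme may know $H$ and all problem constants. The algorithm of Section III-A, started at zero, is local.

**Theorem 2.** *Let $0<m\le L$, $b\in(0,1]$, and $B_1,\sigma\ge0$. There is an instance satisfying Assumptions 1–3, with fixed boxes, fixed quadratic costs, and $\bar b_\kappa=b$ for all areas, on which every local scheme has*
$$\limsup_{t\to\infty}\mathbb E|x_t-x_t^*|^2\ge2^{-14}\frac{Q^2B_1}{b^2}+\frac{\sigma^2}{m^2}.$$

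**Proof.** Put $\ell=(L-m)/2$ and $K=1+\lfloor\ell/m\rfloor$, so that $K\ge Q/3$. Use areas $0,1,\dots,K$. Set
$$(M_0)_{j,j+1}=\ell=-(M_0)_{j+1,j}\qquad(1\le j<K),$$
with all other entries zero. Then $|mI+M_0|\le m+2\ell=L$, and area $0$ is isolated.

For area $0$, draw a uniform sign $\varsigma$, and set $x^*_{t,0}=\varsigma\sigma/m$ and $n_{t,0}=\varsigma\sigma$ for all $t$. The other areas have no mismatch. Since $g_{t,0}=mx_{t,0}$ reveals nothing about $\varsigma$, area $0$ has mean-square error at least $\sigma^2/m^2$ in every slot.

On areas $1,\dots,K$, define a vector $\psi$ by
$$\psi_K=1,\qquad\psi_{j-1}=\psi_{j+1}+(m/\ell)\psi_j\quad(2\le j\le K),$$
with the convention $\psi_{K+1}=0$. Rows $2,\dots,K$ of $(mI+M_0)\psi$ vanish. Thus a displacement of the NE along $\psi$ directly affects only the measurement of area $1$.

We have $0\le\psi_j<3$. This is clear for $K=1$, and otherwise follows from $\psi_j\le(1+m/\ell)^{K-1}$. Also $\psi_j\ge1$ whenever $K-j$ is even. Hence
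$$\sum_{j>K/2}\psi_j^2\ge K/4\ge|\psi|^2/36.$$

Let $P=1+\lfloor K/(4b)\rfloor$, so that $P\ge Q/(12b)$. Draw further independent uniform signs $\varsigma_i$, $i\ge0$. On areas $1,\dots,K$, set
$$x^*_{2iP+l}=\varsigma_i\min\{l,2P-l\}\sqrt{B_1}\,\psi/|\psi|\qquad(0\le l\le2P).$$
This path is bounded and has drift $\sqrt{B_1}$ per slot. Choose a box containing it.

Fix $i$, and compare two runs that differ only in $\varsigma_i$. Set $j_{2iP+1}=0$. Let $j_{t+1}=j_t+1$ if area $j_t+1$ exists and is available at slot $t$, and let $j_{t+1}=j_t$ otherwise.

We claim that every area $j>j_t$ has the same observations before slot $t$ in both runs, and hence the same set-point $x_{t,j}$. This holds at $t=2iP+1$, because the games coincide through slot $2iP$. For the inductive step, let $j>j_{t+1}$. If $j=j_t+1$, the area is unavailable at slot $t$. Otherwise $j\ge j_t+2$, and its measurement depends on the run only through the set-points of $j$ and its neighbors. These agree in the two runs, which proves the claim.

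At $t=2iP+P$, we have $\mathbb Ej_t\le b(P-1)\le K/4$. Thus $j_t\le K/2$ with probability at least $1/2$, and this event is independent of $\varsigma_i$. On this event, the areas $j>K/2$ use the same set-points in both runs, while their equilibrium values are opposite. Averaging over $\varsigma_i$ shows that they contribute at least
$$\frac{P^2B_1}{72}\ge2^{-14}\frac{Q^2B_1}{b^2}$$
to the mean-square error. This holds for every $i$. Adding the error of area $0$ completes the proof. ∎

For box limits, Corollary 1 and Theorem 2 show that the best worst-case steady-state error of a local scheme is of exact order
$$\frac{L^2B_1}{m^2b^2}+\frac{\eta^2|\tilde H|^2B_2}{m^2}.$$

### B. The projected-gradient update

In [1, eq. (19)], an available area sets $x_{t+1}=\mathbb P_t[x_t-\epsilon g_t]$, and an unavailable area sets $x_{t+1}=\mathbb P_t[x_t]$. In this subsection, $\epsilon$ is arbitrary.

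**Proposition 1.** *Let $Q\ge2$, $b\in(0,1]$, and $B_1>0$. For every constant step-size $\epsilon>0$, there is an instance satisfying Assumptions 1–3, with fixed boxes and $D_0=B_2=0$, on which this update has*
$$\sup_t\mathbb E|x_t-x_t^*|^2\ge\frac{Q^4B_1}{5b^2}.$$

**Proof.** Use one isolated area and a pair coupled by the entries $\pm\sqrt{L^2-m^2}$ of $M_0$. For any finite horizon, we can choose the box so large that no projection is active up to that horizon, and freeze the NE afterwards. It thus suffices to study the unconstrained recursion.

If $\epsilon\le2m/L^2$, move the NE of the isolated area by $\sqrt{B_1}$ in each slot. Its error satisfies $\mathbb Er_{t+1}=(1-b\epsilon m)\mathbb Er_t-\sqrt{B_1}$. Therefore
$$|\mathbb Er_t|^2\longrightarrow\frac{B_1}{(b\epsilon m)^2}\ge\frac{Q^4B_1}{4b^2}.\tag{18}$$

If $\epsilon>2m/L^2$, move the NE of the pair once. From then on,
$$\mathbb E|r_{t+1}|^2=\big(1+b(\epsilon^2L^2-2\epsilon m)\big)\mathbb E|r_t|^2,$$
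which grows without bound. ∎

On the same instances, Theorem 1 bounds the error of the box version by $\Gamma Q^2B_1/b^2$ in every slot.

**Remark 3.** As printed, [1, Theorem 4] would give a drift term of order $B_1/(b\epsilon m)$ for $\epsilon\le m/L^2$. This conflicts with (18). The reason is that the factor $1+1/c_2$, which multiplies the drift in the first line of [1, eq. (22)], is absent from the drift term in the next line. Restoring it, with equal availability probabilities and $\epsilon=m/L^2$, gives a drift term of order $Q^4B_1/b^2$. This is the bound we compare against.

## VI. Concluding Remarks

In the DSM game of [1], taking gradient steps from averaged set-points lowers the drift term from order $Q^4B_1/b^2$ to order $Q^2B_1/b^2$ for box limits, provided that availability probabilities are known approximately. The resulting steady-state error is worst-case optimal, up to a constant, among schemes without inter-area communication.

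Two questions remain. For general convex limits, our upper and lower bounds differ by a factor of order $\log^2(2Q)$, and we do not know whether this factor is necessary. In addition, the lower bound uses a sensitivity matrix that the model allows but that is not derived from a physical feeder. Particular feeder structures may permit smaller errors.
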